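# Short blocks determine the fundamental limits for learning hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stationary hidden Markov models with $J$ states have the same law if they agree on $2J-1$ consecutive observations. We prove that these blocks also determine how distinguishable two models are. Under a forgetting condition, which holds whenever the transition probabilities are bounded below, the relative entropy between $n$ observations is within a constant factor of $n$ times the relative entropy between blocks of length $2J-1$. The Hellinger distance tensorises in the same way. The constants depend only on $J$ and on the forgetting condition: the emission distributions are arbitrary, and no rank, separation or identifiability assumption is made. The block length is optimal. For finite alphabets we deduce the sample complexity of learning any feature of the parameter over any class of such models, attained by one estimator for all features at once. We also show that a trajectory is asymptotically equivalent, in Le Cam's sense, to independent blocks whose length tends to infinity arbitrarily slowly.

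## I. Introduction

### A. Context and motivation

For independent observations, the difficulty of a statistical problem can be read from one observation. Relative entropy is additive, and two laws at Hellinger distance $h$ become distinguishable after about $h^{-2}$ samples. These facts require no regularity, which is why they remain useful in singular models such as finite mixtures.

There is no such identity for a hidden Markov model (HMM). Each term of the log-likelihood depends on the whole past, and the relative entropy rate has no closed form. At a regular parameter one can use a Taylor expansion. This fails to give uniform bounds when emissions nearly coincide, a state is rare, or the transition matrix is nearly singular. Distant parameters can then have almost the same law, through cancellations of high order. These are the regions in which the limits of learnability are decided.

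Abraham, Gassiat and Naulet [1] located the frontier of learnability for two states and a finite alphabet. Their lower bounds rest on an explicit computation with the scalar prediction filter. It shows that, for weak dependence and emission probabilities bounded below, $n$ observations carry at most a constant times $n$ the relative entropy of three observations. They interpret this as saying that the trajectory behaves almost like independent blocks, and they leave the limits for more general HMMs open.

We show that this is a general principle. It holds for any number of states and any emission distributions, uniformly through all the singularities of the model.

### B. Contribution

Theorem 1 is a two-sided tensorisation inequality for relative entropy and Hellinger distance, with blocks of length $2J-1$. It gives an explicit formula, up to constants, for the relative entropy rate. Proposition 2 shows that the blocks cannot be shortened and that a spectral gap cannot replace the forgetting condition.

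The search for learning frontiers thereby becomes a deterministic question about one block. Corollary 1 gives the resulting sample complexity, and Theorems 3 and 4 give upper and lower bounds at each individual parameter. Theorem 2 compares a trajectory with independent blocks as statistical experiments.

The main new step is Proposition 1. Forgetting makes the long-range interactions of a model exponentially small. We prove that the *difference* between the interactions of two models is exponentially small *relative to their distance on short blocks*, however small that distance is.

### C. Related work

The closest result is [1, Proposition 2], described above. The two-state analysis is extended to smooth emission densities in [2]. For Gaussian emissions and any number of states, Pham et al. [3] bound parameter errors by the Hellinger distance between blocks of fixed length, and apply the bounds to independent short trajectories. Theorem 1 shows that, under forgetting, block distances are also the right quantities for a single long stationary trajectory.

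That finitely many coordinates determine the law of an HMM goes back to Blackwell and Koopmans [4]. The length $2J-1$ comes from the equivalence theorem for probabilistic automata [5]. The quantitative versions used in spectral learning [6] involve inverse singular values, which diverge near the frontier.

Exponential convergence of conditional entropies [7] and analyticity of the entropy rate [8] control absolute errors, or errors relative to a distance between parameters. The upper bound on the relative entropy rate in [9] can be positive for two parameters with the same law. Douc [10] proved that the limiting Fisher information is nonsingular if and only if that of some finite block is. For finite state spaces, Theorem 1 makes this comparison global and quantitative, and specifies the block.

Estimators based on blocks are studied in [11]–[13], and nonparametric maximum likelihood in [14]. These works bound the risk of particular procedures. Our concern is whether any procedure can extract more from the trajectory than the blocks contain.

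Several auxiliary arguments are classical: contraction of the conditional hidden chain [15], coupling for Gibbs measures [16], a chain rule for Hellinger distance [17], estimation by testing [18], sample splitting in the comparison of experiments [19], and moment matching [20]. Lemma 2 is a quantitative form of the dimension argument in [5], in the spirit of Turán's inequalities for power sums [21].

### D. Organisation of the paper

Section II defines the model and Section III states the main results. Section IV introduces the interactions and the estimate on which the paper rests. Sections V and VI contain the upper and lower bounds, and Section VII discusses what remains open. The proofs are collected in Section VIII.

### E. Notation

We write $\mathsf{KL}$ for relative entropy, $\mathsf{TV}$ for total variation, and $H^2(P,P')=\frac12\int(\sqrt p-\sqrt{p'})^2$. Thus $\mathsf{TV}\le\sqrt2H$ and $\mathsf{KL}\ge-2\log(1-H^2)\ge 2H^2$.

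A word is a finite sequence of observations. Its length is $|w|$, the empty word is $\emptyset$, and $uv$ denotes concatenation. Objects attached to a second parameter $\theta'$ carry a prime.

The positive constants $c,C$ may change from line to line and depend only on the numbers $J,B,\lambda$ introduced below. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Setting

Fix a Polish space $\mathcal Y$ and an integer $J\ge2$, and put $\ell=2J-1$. A parameter $\theta$ consists of a transition matrix $Q$ on at most $J$ states, an invariant law $\pi$ with positive entries, and an emission distribution $F_i$ on $\mathcal Y$ for each state. The hidden chain $(X_t)$ is stationary with transition matrix $Q$. Given the chain, the $Y_t$ are independent with laws $F_{X_t}$. Let $P^{(n)}=P^{(n)}_\theta$ be the law of $(Y_1,\dots,Y_n)$. We write $p(w)$ for its density with respect to a product dominating measure.

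Let $\psi=\sum_i\pi_iF_i$. Choose densities $f_i=dF_i/d\psi\ge0$ with $\sum_i\pi_if_i(y)=1$ for every $y$, and set

$$
A(y)=Q\,\mathrm{diag}(f_i(y)),\qquad q(y_1\cdots y_k)=\pi A(y_1)\cdots A(y_k)\mathbf 1. \tag{1}
$$

Then $q$ is the density of $P^{(k)}$ with respect to $\psi^{\otimes k}$. It is defined on every word, and

$$
q(\emptyset)=q(y)=1,\qquad \int q(wy)\,\psi(dy)=\int q(yw)\,\psi(dy)=q(w).
$$

The dependence between two words $u,w$, given the word $v$ between them, is measured by

$$
R(u,v,w)=\frac{q(uvw)\,q(v)}{q(uv)\,q(vw)}.
$$

We abbreviate $R(u,w)=R(u,\emptyset,w)$, so that $p(uw)=p(u)p(w)R(u,w)$.

For $B\ge1$ and $\lambda\in(0,1)$, let $\mathcal H=\mathcal H(J,B,\lambda)$ be the set of parameters for which, with a suitable choice of the $f_i$, the function $q$ is positive and

$$
|\log R(u,v,w)|\le B\lambda^{|v|}\qquad\text{for all words }u,v,w. \tag{2}
$$

We call (2) the forgetting condition.

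**Lemma 1.** *Let $\sigma\in(0,1)$.*

*(a) If $Q_{ij}\ge\sigma Q_{i'j}$ for all $i,i',j$, then $\theta\in\mathcal H(J,1/\sigma,1-\sigma^2)$, whatever the emission distributions.*

*(b) Suppose $F_i\ge\sigma F_j$ for all $i,j$, and $Q=(1-\epsilon)\mathbf 1\nu+\epsilon S$ for a probability vector $\nu$, a stochastic matrix $S$ and $0\le\epsilon\le\sigma/4$. Then $\theta\in\mathcal H(J,2,1/2)$.*

*Remark 1.* Case (a) includes the usual assumption $\min_{ij}Q_{ij}\ge\sigma$. Case (b) covers the regime of [1, Proposition 2], since for two states one can take $\epsilon$ to be the modulus of the second eigenvalue of $Q$. Both cases allow arbitrarily rare states, equal emissions and singular transition matrices.

Our statistical distance is the pseudometric

$$
\rho(\theta,\theta')=H\big(P^{(\ell)}_\theta,P^{(\ell)}_{\theta'}\big). \tag{3}
$$

For estimation we also need to measure the size of a nonempty class $\Theta\subset\mathcal H$. Let $D\ge1$ and $r=\sqrt{D/n}$. We say that $\Theta$ has *dimension at most $D$ at sample size $n$* if, for all $x\ge2$, every $r$-separated subset of a $\rho$-ball of radius $xr$ in $\Theta$ has at most $x^D$ elements.

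If $\mathcal Y$ has $K$ elements, $\rho$ is a Euclidean distance in dimension $K^\ell$. By comparing volumes, every class then has dimension at most $3K^\ell$ at every sample size. Nonparametric classes are covered by letting $D$ grow with $n$.

## III. Main results

Given $\theta,\theta'$, write $\rho=\rho(\theta,\theta')$, $H_n=H(P^{(n)}_\theta,P^{(n)}_{\theta'})$ and $\mathsf{KL}_n=\mathsf{KL}(P^{(n)}_\theta,P^{(n)}_{\theta'})$, with $\mathsf{KL}_0=0$.

**Theorem 1.** *For all $\theta,\theta'\in\mathcal H$ and all $n\ge \ell=2J-1$,*

$$
c\,n\,\mathsf{KL}_\ell\le\mathsf{KL}_n\le C\,n\,\mathsf{KL}_\ell, \tag{4}
$$

$$
c\min(1,n\rho^2)\le H_n^2\le C\min(1,n\rho^2). \tag{5}
$$

*If $\mathsf{KL}(\psi,\psi')<\infty$, the rate $\mathsf{KL}_\infty=\lim_n\mathsf{KL}_n/n$ exists and satisfies*

$$
\mathsf{KL}_\infty\asymp\mathsf{KL}_\ell\asymp\mathsf{KL}(\psi,\psi')+\int(q-q')^2\,d\psi^{\otimes\ell}, \tag{6}
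$$

$$
|\mathsf{KL}_n-\mathsf{KL}_{n-1}-\mathsf{KL}_\infty|\le C\lambda^n\,\mathsf{KL}_\infty\qquad(n\ge1). \tag{7}
$$

The constants do not depend on $\mathcal Y$. The emissions may be unbounded or mutually singular, and the two models may have different numbers of states.

The integral in (6) is explicit. With $\alpha=(\pi,-\pi')$ and $\bar A=A\oplus A'$, it equals

$$
(\alpha\otimes\alpha)\Big(\int\bar A(y)\otimes\bar A(y)\,\psi(dy)\Big)^{2J-1}\mathbf 1 .
$$

Inequality (7) says that conditioning on a past of length $O(\log(1/\eta))$ computes the rate to *relative* accuracy $\eta$, uniformly in the two models.

*Remark 2.* In a parametric submodel of $\mathcal H$ where each $\mathsf{KL}_n$ has its usual quadratic expansion, (4) gives $cnI_\ell\preceq I_n\preceq CnI_\ell$ for the Fisher information matrices. This holds uniformly as they become singular.

We turn to learning. A *loss* is any pseudometric $d$ on $\Theta$, for example the distance between transition matrices, or between emissions, up to relabelling. Define

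$$
\rho_E=\inf\{\rho(\theta,\theta'):\ \theta,\theta'\in\Theta,\ d(\theta,\theta')>E\}.
$$

Let $n^*(E,\alpha)$ be the least $n$ for which some estimator satisfies $\sup_{\theta\in\Theta}\mathbb P_\theta(d(\hat\theta,\theta)>E)\le\alpha$.

**Corollary 1.** *Let $\mathcal Y$ have $K$ elements. For every $\Theta\subset\mathcal H$, every loss $d$, every $\alpha\in(0,1/8]$ and every $E>0$ with $\rho_{2E}<c$,*

$$
\frac{c\log(1/\alpha)}{\rho_{2E}^2}\ \le\ n^*(E,\alpha)\ \le\ \frac{C\,(K^{2J-1}+\log(1/\alpha))}{\rho_E^2}.
$$

*The upper bound is attained by an estimator that does not depend on $d$, $E$ or $\alpha$.*

So for any number of states, the frontier is the value of an optimisation problem in which $n$ does not appear.

The last result concerns all decision problems. Let $\mathcal T_n=(P_\theta^{(n)})_{\theta\in\Theta}$ be the experiment of observing a trajectory. Let $\mathcal B_{m,k}=((P_\theta^{(m)})^{\otimes k})_{\theta\in\Theta}$ be that of observing $k$ independent blocks of length $m$. Their Le Cam distance $\Delta$ is at most $\eta$ if each can be transformed into the other, by a Markov kernel not depending on $\theta$, with total variation error at most $\eta$ for all $\theta$.

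**Theorem 2.** *Let $n=km$ with $m\ge2$, and let $\Theta\subset\mathcal H$ have dimension at most $D$ at sample size $n$. Then*

$$
\Delta(\mathcal T_n,\mathcal B_{m,k})\le C\sqrt{\frac{D\log m}{m}}.
$$

*In particular, for a fixed finite alphabet the two experiments are asymptotically equivalent over all of $\mathcal H$ whenever $m\to\infty$, however many blocks there are.*

The condition $m\to\infty$ is necessary. For a directly observed symmetric two-state chain, the experiments amount to $n-1$ and $n-k$ Bernoulli trials. For fixed $m$ the ratio of their Fisher informations does not tend to one.

Let us outline the proof of Theorem 1. The log-likelihood is a sum of interactions, one for each interval of time. Forgetting bounds the difference between two interactions of range $k$ by $C\lambda^k$. A quantitative dimension argument bounds it by $C^k\rho$. Interpolating between these bounds loses a power of $\rho$.

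To avoid the loss, we clear denominators, so that the difference of interactions becomes a matrix product of dimension $2J^4$. We then regard $L$ consecutive observations as one letter and apply the dimension argument again. Its cost per letter does not depend on the alphabet, hence not on $L$, whereas forgetting gains $\lambda^L$ per letter. For a large constant $L$ this gives $C\lambda^{k/2}\rho$, which is summable.

## IV. Change of parametrisation

We describe a model by its marginal $\psi$ and its *interactions*

$$
\Phi(yvy')=\log R(y,v,y'),\qquad y,y'\in\mathcal Y,\ |v|\ge0 .
$$

These are features of the observed process, so label switching and other failures of identifiability play no role. Since $\Phi$ is a mixed second difference of $\log q$, telescoping gives

$$
\log q(y_1\cdots y_n)=\sum_{i<j}\Phi(y_i\cdots y_j),\qquad
\log R(y_1\cdots y_a,\,y_{a+1}\cdots y_n)=\sum_{i\le a<j}\Phi(y_i\cdots y_j). \tag{8}
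$$

**Proposition 1.** *For all $\theta,\theta'\in\mathcal H$ and $k\ge2$,*

$$
\|\Phi-\Phi'\|_{L^2(P^{(k)}_\theta)}\le C\lambda^{k/2}\rho. \tag{9}
$$

*Consequently, if $U,W$ are adjacent stretches of the trajectory, of any lengths,*

$$
\mathbb E_\theta\big[(R(U,W)-R'(U,W))^2\big]\le C\rho^2. \tag{10}
$$

The dimension argument behind this is as follows. Say that a real function $G$ on the words over a measurable space $\mathcal Z$ has *rank at most $N$* if

$$
G(z_1\cdots z_k)=\alpha M(z_1)\cdots M(z_k)\beta
$$

for some vectors $\alpha,\beta$ and $N\times N$ matrices $M(z)$.

**Lemma 2.** *Let $G$ be bounded, measurable and of rank at most $N$. Let $\mu$ be a probability measure on $\mathcal Z$, and let $\|\cdot\|_k$ be the norm of $L^2(\mu^{\otimes k})$. Then for all $k\ge0$,*

$$
\|G\|_k^2\le(14N^2)^{2N}(5N^2)^k\sum_{j=0}^{N-1}\|G\|_j^2 .
$$

The constants involve neither the alphabet, nor $\sup|G|$, nor the conditioning of the matrices.

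## V. Upper bounds

For a class $\Theta$ and a loss $d$, define the local modulus

$$
\omega(\theta,t)=\sup\{d(\theta,\theta'):\theta'\in\Theta,\ \rho(\theta,\theta')\le t\}.
$$

**Theorem 3.** *Let $\Theta\subset\mathcal H$ have dimension at most $D$ at sample size $n$. There is an estimator $\hat\theta\in\Theta$, depending only on the empirical distribution of disjoint blocks of length $2J-1$, such that for all $\theta\in\Theta$ and $x\ge1$,*

$$
\mathbb P_\theta\Big(\rho(\hat\theta,\theta)>Cx\sqrt{D/n}\Big)\le e^{-Dx^2}.
$$

*Outside this event, $d(\hat\theta,\theta)\le\omega(\theta,Cx\sqrt{D/n})$ for every loss $d$.*

## VI. Lower bounds

The same modulus limits every estimator, including those that use the full likelihood.

**Theorem 4.** *Let $\theta,\theta'\in\Theta\subset\mathcal H$ satisfy $\rho(\theta,\theta')\le c$ and $d(\theta,\theta')>2E$. Every estimator $\check\theta$ based on $Y_1,\dots,Y_n$ satisfies*

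$$
\max_{\vartheta\in\{\theta,\theta'\}}\mathbb P_\vartheta\big(d(\check\theta,\vartheta)>E\big)\ge\tfrac14e^{-Cn\rho(\theta,\theta')^2}.
$$

*In particular, for every $\theta$ and every $E<\frac12\omega(\theta,c/\sqrt n)$, there is a $\theta'$ within distance $c/\sqrt n$ of $\theta$ for which this maximum is at least $1/8$.*

*Remark 3.* Suppose the alphabet is finite, $\Theta$ is semialgebraic, and $d$ is bounded and semialgebraic. By the Tarski–Seidenberg theorem, $t\mapsto\omega(\theta,t)$ is semialgebraic. Near zero it therefore either vanishes or has exact order $t^a$ for a rational $a\ge0$. In the latter case Theorems 3 and 4 give the same rate $n^{-a/2}$ at $\theta$. No singularity produces a logarithmic factor.

Finally, Theorem 1 is sharp in two respects.

**Proposition 2.**

*(a) For all $J\ge2$ and $\sigma\in(0,1)$, there are two binary-valued $J$-state models satisfying Lemma 1(a), each with invertible transition matrix and distinct emissions, for which $H_{2J-2}=0<H_{2J-1}$.*

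*(b) Among binary-valued models with at most two states, emission probabilities at least $1/10$ and absolute spectral gap at least $1/10$, the ratio $H_n^2/(n\,\mathsf{KL}_m)$ is unbounded for every fixed $m$.*

Thus a spectral gap alone does not give the upper bounds in (4) and (5) with any fixed block length.

## VII. Conclusions and future directions

Under forgetting, the information that separates two $J$-state HMMs accumulates linearly in time, at a rate determined up to constants by $2J-1$ observations. Lower bounds for these models can therefore be proved by a computation on one block, without analysing the filter. For finite alphabets, blocks of this length also support estimators that attain the optimal local rates.

Three questions remain. Our constants are effective but grow rapidly with $J$, and we do not know their true order. The estimator of Theorem 3 searches over a net, and we make no claim of computational efficiency. Finally, Proposition 2(b) shows that without forgetting the information may lie in long rare words, so a general theory would need a block length that depends on the models.

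## VIII. Proofs

We repeatedly use two consequences of (2):

$$
e^{-B}\le\frac{q(uw)}{q(u)q(w)}\le e^B,\qquad e^{-B|w|}\le q(w)\le e^{B|w|}. \tag{11}
$$

In particular, the joint law of two adjacent stretches is within a factor $e^B$ of the product of their laws.

### A. Proof of Lemma 1

For $w=y_1\cdots y_k$ let $b_w=A(y_1)\cdots A(y_k)\mathbf 1$. Then $b_{yw}=Q\varphi$, where $\varphi_j=f_j(y)b_w(j)$. We first show that $b_w$ is positive with $\max b_w\le B\min b_w$, and that the stochastic matrices

$$
T_{y,w}(i,j)=Q_{ij}\varphi_j/(Q\varphi)_i
$$

contract the oscillation $\max-\min$ of a vector by the factor $\lambda$.

In case (a), every column of $Q$ is positive and $(Q\varphi)_i\ge\sigma(Q\varphi)_{i'}>0$. This gives $B=1/\sigma$. It also gives $T_{y,w}(i,j)\ge\sigma^2T_{y,w}(i',j)$, so $\lambda=1-\sigma^2$ works.

In case (b), choose the densities so that $f_i\ge\sigma f_j$ everywhere. If $\max b_w\le2\min b_w$, then $\max\varphi\le(2/\sigma)\min\varphi$. The oscillation of $Q\varphi$ is at most $\epsilon\max\varphi\le\frac12\min Q\varphi$, so $B=2$ works by induction. Row $i$ of $T_{y,w}$ contains the law proportional to $(\nu_j\varphi_j)_j$ with weight $1-\epsilon(S\varphi)_i/(Q\varphi)_i\ge1/2$. So $\lambda=1/2$ works.

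The entrywise ratio $\beta=b_{vw}/b_v$ is obtained by applying $|v|$ such stochastic matrices to $b_w$. Hence $\max\beta/\min\beta\le1+B\lambda^{|v|}$. Both $q(uvw)/q(uv)$ and $q(vw)/q(v)$ are weighted averages of the entries of $\beta$, and (2) follows. ∎

### B. Proof of Lemma 2

Write $(S_uf)(w)=f(uw)$, and let $\mathcal V$ be the span of the functions $S_uG$. This space has dimension at most $N$, consists of bounded measurable functions, and is invariant under $S_z$ for $z\in\mathcal Z$. Coordinates on $\mathcal V$ can be taken to be evaluations at words, so the matrix of $S_z$ is bounded and measurable in $z$.

Put $M=N^2$ and $\xi=1/(5M)$. For $f\in\mathcal V$ define

$$
|f|^2=\sum_{k\ge0}\xi^k\|f\|_k^2,\qquad
h_j(f)^2=\sum_{k<j}\xi^k\|f\|_k^2,\qquad
t_j(f)^2=\sum_{k\ge j}\xi^k\|f\|_k^2 .
$$

By Fubini's theorem,

$$
\xi\int t_j(S_zf)^2\mu(dz)=t_{j+1}(f)^2,\qquad \xi\int h_j(S_zf)^2\mu(dz)\le h_{j+1}(f)^2. \tag{12}
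$$

*a) The tail beyond $M$ is small.* The quadratic forms on $\mathcal V$ form a space of dimension at most $M$. The linear map sending a form $a$ to $f\mapsto\int a(S_zf)\mu(dz)$ takes $\|\cdot\|_k^2$ to $\|\cdot\|_{k+1}^2$. This orbit is bounded, so on its span the eigenvalues of the map lie in the closed unit disc. By the Cayley–Hamilton theorem,

$$
\|f\|_k^2\le\sum_{i=1}^M\binom Mi\|f\|_{k-i}^2\qquad(k\ge M).
$$

Multiplying by $\xi^k$ and summing gives

$$
t_M(f)^2\le\big((1+\xi)^M-1\big)|f|^2\le\tfrac14|f|^2. \tag{13}
$$

*b) An almost invariant subspace.* We measure dimensions, distances and orthogonality in the Euclidean space obtained from $\mathcal V$ by factoring out $\{f:|f|=0\}$. Let $d\le N$ be its dimension. We may assume $d\ge1$. Set $s_0=1$ and, for $1\le j\le d$,

$$
s_j=\min_{\operatorname{codim}\mathcal W=j-1}\ \max_{f\in\mathcal W,\,|f|=1}h_j(f)\ \le 1 .
$$

We prove by induction that $s_{j+1}\ge s_j/(14M)$ for $0\le j<d$. Suppose $s_j>0$, put $\gamma=s_{j+1}/s_j$, and let $\mathcal W$ be a subspace of codimension $j$ attaining $s_{j+1}$. We claim that

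$$
\operatorname{dist}(f,\mathcal W)\le h_j(f)/s_j+2\gamma|f|\qquad(f\in\mathcal V). \tag{14}
$$

This is trivial if $f\in\mathcal W$, and in particular if $j=0$. Otherwise let $f_0\ne0$ be the component of $f$ orthogonal to $\mathcal W$. The space $\mathcal W+\mathbb Rf_0$ has codimension $j-1$, so it contains a unit vector on which $h_j\ge s_j$. On $\mathcal W$ we have $h_j\le h_{j+1}\le s_{j+1}|\cdot|$. Therefore

$$
s_j\le\frac{h_j(f_0)}{|f_0|}+s_{j+1},\qquad h_j(f_0)\le h_j(f)+s_{j+1}|f|,
$$

which gives (14).

Now take a unit vector $f\in\mathcal W$. Apply (14) to $S_zf$, and use (12) and Minkowski's inequality:

$$
\Big(\xi\int\operatorname{dist}(S_zf,\mathcal W)^2\mu(dz)\Big)^{1/2}\le\frac{h_{j+1}(f)}{s_j}+2\gamma\, t_1(f)\le3\gamma. \tag{15}
$$

*c) Conclusion.* Let $\tau_k=\min\{t_k(f):f\in\mathcal W,|f|=1\}$, so that $\tau_0=1$ and $\tau_k\le1$. By projecting on $\mathcal W$, every $f\in\mathcal V$ satisfies

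$$
\tau_k|f|\le t_k(f)+2\operatorname{dist}(f,\mathcal W).
$$

Apply this to $S_zf$ for a unit vector $f\in\mathcal W$, and take $L^2(\mu)$ norms. By (12) and (15),

$$
\tau_k\,t_1(f)\le t_{k+1}(f)+6\gamma .
$$

Also $t_1(f)\ge1-h_1(f)\ge1-s_{j+1}\ge1-\gamma$. Hence $\tau_{k+1}\ge\tau_k-7\gamma$. By (13) we get $\frac12\ge\tau_M\ge1-7M\gamma$, which completes the induction.

Since $s_d$ is the minimum of $h_d$ on the unit sphere, we obtain

$$
\xi^{k/2}\|G\|_k\le|G|\le(14M)^Nh_N(G).
$$

This proves the lemma. ∎

### C. Proof of Proposition 1

By (1), $q$ has rank at most $J$. Bounds on ranks add under sums and multiply under products, as one sees from direct sums and Kronecker products of the matrices. The rank does not increase when we fix a prefix and a suffix, group letters into blocks of a fixed length, or multiply by a function of the form $\prod_ia(z_i)$.

*a) Words of bounded length.* In terms of densities,

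$$
(\sqrt q-\sqrt{q'})\sqrt{\psi^{\otimes k}}=(\sqrt p-\sqrt{p'})+\sqrt{q'}\big(\sqrt{\psi'^{\otimes k}}-\sqrt{\psi^{\otimes k}}\big).
$$

For $k\le\ell$ we have $H_k\le\rho$ and $H^2(\psi^{\otimes k},\psi'^{\otimes k})\le k\rho^2$. With (11), this gives $\|q-q'\|_{L^2(\psi^{\otimes k})}\le C\rho$ for $k\le\ell$.

The function $e^{-B|w|}(q-q')(w)$ is bounded and has rank at most $2J=\ell+1$. Lemma 2 with $\mu=\psi$ yields

$$
\|q-q'\|_{L^2(\psi^{\otimes k})}\le C^k\rho\qquad(k\ge1). \tag{16}
$$

*b) Clearing denominators.* Put $N=2J^4$, and fix an integer $L=L(J,B,\lambda)$ such that

$$
\sqrt5\,Ne^{9B}\lambda^{L/2}\le1. \tag{17}
$$

Fix letters $y,y'$ and a word $x$ of length $s<L$. For a word $v$ let

$$
\Pi(v)=q(yv)\,q(vy')\,q'(yv)\,q'(vy').
$$

The function $G_0(v)=\Pi(v)\,(R-R')(y,v,y')$ equals

$$
q(yvy')\,q(v)\,q'(yv)\,q'(vy')-q'(yvy')\,q'(v)\,q(yv)\,q(vy'), \tag{18}
$$

so it has rank at most $N$. On the alphabet $\mathcal Z=\mathcal Y^L$ define

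$$
G(z_1\cdots z_j)=\frac{G_0(xz_1\cdots z_j)}{\prod_{i=1}^j\big[e^{4B}\lambda^L\,q(z_i)^2q'(z_i)^2\big]}.
$$

This also has rank at most $N$. For $v=xz_1\cdots z_j$, repeated use of (11) gives

$$
c\,e^{-4Bj}\le\frac{\Pi(v)}{\prod_iq(z_i)^2q'(z_i)^2}\le C\,e^{4Bj}.
$$

By (2), $|R-R'|(y,v,y')\le C\lambda^{jL}$. Hence $G$ is bounded, and

$$
|R-R'|(y,v,y')\le C\,(e^{8B}\lambda^L)^j\,|G(z_1\cdots z_j)|. \tag{19}
$$

*c) Long words.* Take $\mu=P_\theta^{(L)}$, and let $\mathsf E$ denote integration of $(y,x,y')$ against $\psi^{\otimes(s+2)}$.

For $i<N$, the value $G(z_1\cdots z_i)$ involves only words whose length is bounded by a constant. By (11) and (18), it is at most a constant times the sum of $|q-q'|$ over the four words $yvy'$, $v$, $yv$, $vy'$. Since $\mu\le C\psi^{\otimes L}$, (16) gives $\mathsf E\|G\|_i^2\le C\rho^2$.

Apply Lemma 2 for each $(y,x,y')$ and integrate. For all $j$ we get

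$$
\mathsf E\|G\|_j^2\le C(5N^2)^j\rho^2 .
$$

Now write $k-2=s+jL$ with $0\le s<L$. By (11),

$$
P_\theta^{(k)}\le Ce^{Bj}\,\psi^{\otimes(s+1)}\otimes\mu^{\otimes j}\otimes\psi.
$$

Together with (19) and (17), this gives

$$
\|(R-R')(y,v,y')\|_{L^2(P_\theta^{(k)})}\le C\big(\sqrt5\,Ne^{9B}\lambda^L\big)^j\rho\le C\lambda^{k/2}\rho .
$$

As $R,R'\in[e^{-B},e^B]$, we have $|R-R'|\asymp|\log R-\log R'|$, and (9) follows.

The second sum in (8) contains at most $k-1$ words of length $k$. So (10) follows from (9), stationarity and the convergence of $\sum_kk\lambda^{k/2}$. ∎

### D. Proof of Theorem 1

We begin with two standard tools, with proofs that show the uniformity we need. For $g\ge0$ set

$$
r_g(u,w)=\frac{\int q(uvw)\,\psi^{\otimes g}(dv)}{q(u)q(w)}.
$$

This is the density of two stretches separated by $g$ observations, relative to the product of their laws.

**Lemma 3.** *There is $\kappa=\kappa(B,\lambda)<1$ such that $|r_g-1|\le C\kappa^g$ for all $\theta\in\mathcal H$.*

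*Moreover, let $Z_1,\dots,Z_k$ be successive disjoint blocks of length $\ell$, taken from one or several independent trajectories. Let $|\phi|\le1$, $V=\mathbb E\phi(Z_1)^2$ and $T=\sum_i\phi(Z_i)$. Then $\operatorname{Var}T\le CkV$ and, for $t>0$,*

$$
\mathbb P(|T-\mathbb ET|\ge kt)\le2\exp\big(-ckt^2/(V+t)\big).
$$

*Proof.* Call a positive function $\varphi$ on words of a fixed length *$a$-regular* if $|\log\varphi(xw)-\log\varphi(xw')|\le a\lambda^{|x|}$ for all $x,w,w'$. Since $R(u,xw)=R(u,x)R(u,x,w)$, the function $R(u,\cdot)$ is $2B$-regular. It has mean one under the law of the trajectory.

Consider the conditional expectation operator

$$
(\mathcal L_g\varphi)(w)=\int\varphi(vw)\,R(v,w)\,P^{(g)}(dv).
$$

It preserves means and constants, and takes $a$-regular functions to $(a\lambda^g+2B)$-regular ones. Also $r_g(u,\cdot)=\mathcal L_gR(u,\cdot)$.

Put $\epsilon=e^{-3B}/2$ and choose $g_0$ with $6\lambda^{g_0}\le1$. If $\varphi$ is $3B$-regular with mean one, then $2\epsilon\le\varphi\le e^{3B}$, so $(\varphi-\epsilon)/(1-\epsilon)$ is $6B$-regular. Hence

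$$
\mathcal L_{g_0}\varphi-1=(1-\epsilon)(\varphi_1-1),
$$

where $\varphi_1$ is again $3B$-regular with mean one. Iterating gives $|r_g-1|\le e^{3B}(1-\epsilon)^{\lfloor g/g_0\rfloor}$.

For $j>i$ it follows that

$$
|\mathbb E[\phi(Z_j)\mid Z_1,\dots,Z_i]-\mathbb E\phi(Z_j)|\le C\kappa^{j-i-1}\sqrt V.
$$

So the $i$th increment of the Doob martingale of $T$ is at most $|\phi(Z_i)|+C\sqrt V$ in absolute value. It is therefore bounded by $C$, and by (11) its conditional variance is at most $CV$. This gives the variance bound.

The tail bound follows from Freedman's inequality [22]: a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. ∎

**Lemma 4** (a form of Jayram's chain rule [17]). *Let $P,P'$ be laws of $(Z_1,\dots,Z_k)$, specified by successive conditional laws. Let $\mathsf h_j$ be the Hellinger distance between their conditional laws of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Then $H^2(P,P')\le10\sum_j\mathbb E_P\mathsf h_j^2$.*

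*Proof.* Call the sum $S$. Let $\Lambda_j$ be the square root of the likelihood ratio of $P'$ to $P$ after $j$ steps. Under $P$, its conditional mean given the past is $\Lambda_{j-1}(1-\mathsf h_j^2)$.

Let $\tau$ be the first $j$ with $\Lambda_j>2$, or $k$ if there is none. Then $1-\mathbb E\Lambda_\tau\le2S$. As $\mathbb E\Lambda_\tau^2\le1$, it follows that $\mathbb E(\Lambda_\tau-1)^2\le4S$. Finally $\Lambda_k\ge\Lambda_\tau-2(\Lambda_\tau-1)^2$, because the right side is negative when $\Lambda_\tau>2$. Thus $H^2=1-\mathbb E\Lambda_k\le10S$. ∎

*a) Upper bounding the Hellinger distance.* Given a word $u$, the next $b$ observations have law $P^{(b)}(\cdot\mid u)=R(u,\cdot)P^{(b)}$. By (10) and (11), for a stretch $U$ of any length,

$$
\mathbb E_\theta H^2\big(P^{(b)}(\cdot\mid U),P'^{(b)}(\cdot\mid U)\big)\le CH_b^2+C\rho^2 .
$$

Take $b=1$, so that $H_b\le\rho$, and apply Lemma 4. This gives

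$$
H_n^2\le Cn\rho^2\qquad(n\ge1). \tag{20}
$$

Substituting back, for every $b\ge1$,

$$
\mathbb E_\theta H^2\big(P^{(b)}(\cdot\mid U),P'^{(b)}(\cdot\mid U)\big)\le Cb\rho^2. \tag{21}
$$

The same proof gives (21) for the law of the $b$ observations preceding $U$.

*b) Lower bounding the Hellinger distance.* Assume $\rho>0$. On blocks of length $\ell$ let $\phi=(p-p')/(p+p')$, with $0/0=0$, and put

$$
a=\int\frac{(p-p')^2}{p+p'}\in[2\rho^2,4\rho^2].
$$

Then $\mathbb E_\theta\phi=a/2=-\mathbb E_{\theta'}\phi$, and both second moments are at most $a$. Form $T$ as in Lemma 3 from $k=\lfloor n/\ell\rfloor$ blocks. By the Cauchy–Schwarz inequality,

$$
ka=\mathbb E_\theta T-\mathbb E_{\theta'}T\le\sqrt2H_n\big(\sqrt{\mathbb E_\theta T^2}+\sqrt{\mathbb E_{\theta'}T^2}\big)\le CH_n\sqrt{ka+k^2a^2}.
$$

This proves the lower bound in (5).

We also record an exponential bound for this test. Let $\vartheta\in\mathcal H$ satisfy $\rho(\vartheta,\theta)\le\rho/15$. Since $|\phi|\le1$, we have $\mathbb E_\vartheta\phi^2\le9\rho^2$, and

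$$
|\mathbb E_\vartheta\phi-\mathbb E_\theta\phi|\le\frac{\sqrt2\rho}{15}(3\rho+2\rho)\le\frac{\rho^2}2.
$$

So $\mathbb E_\vartheta\phi\ge\rho^2/2$, and for any number $k$ of blocks Lemma 3 gives

$$
\mathbb P_\vartheta(T\le0)\le2e^{-ck\rho^2}. \tag{22}
$$

The symmetric bound holds near $\theta'$. In particular,

$$
1-H_n^2\le\sqrt{\mathbb P_\theta(T\le0)}+\sqrt{\mathbb P_{\theta'}(T>0)}\le Ce^{-cn\rho^2},
$$

and therefore

$$
\mathsf{KL}_n\ge cn\rho^2-C. \tag{23}
$$

*c) Relative entropy.* If $\mathsf{KL}_1=\infty$, every term of (4) is infinite. Otherwise (8) gives

$$
\mathsf{KL}_n=n\,\mathsf{KL}_1+\sum_{k=2}^n(n-k+1)e_k,\qquad e_k=\mathbb E_\theta(\Phi-\Phi')(Y_1\cdots Y_k). \tag{24}
$$

We show that $e_k$ is of second order in $\rho$:

$$
|e_k|\le C\lambda^k\rho^2. \tag{25}
$$

Condition on the middle word $v=Y_2\cdots Y_{k-1}$. Let $\mu,\nu$ be the conditional laws of $Y_1,Y_k$, and write $R=R(y,v,y')$. The conditional joint law of $(Y_1,Y_k)$ is $R\,\mu\otimes\nu$. Moreover $\int R'\,d\mu'=1$ for every $y'$, and $\int R'\,d\nu'=1$ for every $y$. Consequently

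$$
\mathbb E_\theta[\Phi-\Phi'\mid v]=\iint\Big(R\log\frac R{R'}-R+R'\Big)d\mu\,d\nu+\iint(1-R')\,d(\mu-\mu')\,d(\nu-\nu').
$$

The first integrand lies between $0$ and $CR(\log R-\log R')^2$. By (9), the first term has mean at most $C\lambda^k\rho^2$. By (2), the second term is at most $C\lambda^kH(\mu,\mu')H(\nu,\nu')$ in absolute value. Its mean is bounded by Cauchy–Schwarz and the two versions of (21) with $b=1$. This proves (25).

By (24) and (25), $\mathsf{KL}_\infty=\mathsf{KL}_1+\sum_{k\ge2}e_k$ exists, and for $n\ge1$,

$$
|\mathsf{KL}_n-n\,\mathsf{KL}_\infty|\le C\rho^2,\qquad|\mathsf{KL}_n-\mathsf{KL}_{n-1}-\mathsf{KL}_\infty|\le C\lambda^n\rho^2. \tag{26}
$$

By (23), $\mathsf{KL}_\infty\ge c\rho^2$. This proves (7). With (26) at $n=1$, it also gives $\mathsf{KL}_\infty\asymp\mathsf{KL}_1+\rho^2$.

For $n\ge\ell$ we now have both

$$
|\mathsf{KL}_n-n\,\mathsf{KL}_\infty|\le C\,\mathsf{KL}_\infty\qquad\text{and}\qquad\mathsf{KL}_n\ge\max(\mathsf{KL}_1,2\rho^2)\ge c\,\mathsf{KL}_\infty.
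$$

Hence $\mathsf{KL}_n\asymp n\,\mathsf{KL}_\infty$ for all $n\ge\ell$, which gives (4) and the first relation in (6).

Finally, the identity in Section VIII-C(a), together with (11), shows that

$$
\rho^2\asymp H^2(\psi,\psi')+\int(q-q')^2d\psi^{\otimes\ell}.
$$

This gives the second relation in (6). ∎

### E. Proof of Theorem 3

We use the construction of Le Cam and Birgé [18]. The claim is trivial for $n<\ell$, since $\rho\le1$. For later use, we assume only that we have $k\ge n/(12\ell)$ blocks as in Lemma 3.

Put $r=\sqrt{D/n}$, and let $\mathcal S$ be a maximal $r$-separated subset of $\Theta$. It is finite by the dimension assumption. Compare each pair of points of $\mathcal S$ by the sign of the statistic $T$ of Section VIII-D(b), breaking ties by a fixed rule. For $s\in\mathcal S$, let $\Gamma(s)$ be the largest distance from $s$ to a point that beats it, or zero if there is none. Let $\hat\theta$ minimise $\Gamma$.

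Choose $s_*\in\mathcal S$ within distance $r$ of the true parameter $\theta$. If $\hat\theta\ne s_*$, one of the two beats the other. So

$$
\rho(\hat\theta,s_*)\le\max(\Gamma(\hat\theta),\Gamma(s_*))=\Gamma(s_*).
$$

For $t\ge15$, apply (22) on dyadic shells around $s_*$:

$$
\mathbb P_\theta(\Gamma(s_*)>tr)\le\sum_{j\ge0}2\,(2^{j+1}t)^D\exp(-c\,4^jt^2D).
$$

For $t$ larger than a constant, the sum is at most $\exp(-ct^2D/2)$. Taking $t=Cx$ proves the theorem. ∎

Integrating the tail bound also gives

$$
\mathbb E_\theta\,\rho(\hat\theta,\theta)^2\le CD/n. \tag{27}
$$

### F. Proofs for Section VI

*Proof of Theorem 4.* Let $a_n=1-H_n^2$. We claim that $a_n\ge e^{-Cn\rho^2}$ when $\rho\le c$. For $\rho=0$ this is (20). Otherwise (20) provides an integer $n_0\asymp\rho^{-2}$ such that, for $n\le n_0$, the claim holds and $a_n\ge1/2$. By (11), $a_{n+n'}\ge e^{-B}a_na_{n'}$. So for $n>n_0$,

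$$
a_n\ge(e^{-B}/2)^{\lceil n/n_0\rceil}\ge e^{-Cn\rho^2}.
$$

The events $\{d(\check\theta,\theta)\le E\}$ and $\{d(\check\theta,\theta')\le E\}$ are disjoint. Hence the two error probabilities sum to at least $\int\min(p,p')\ge a_n^2/2$. The last assertion follows from the definition of $\omega$, after decreasing $c$. ∎

*Proof of Proposition 2.* (a) For $0\le i\le2J-1$ set

$$
x_i=\frac{i+1}{2J+1},\qquad\pi_i=2^{-(2J-2)}\binom{2J-1}i .
$$

Let $\theta$ have the even indices as its states, and $\theta'$ the odd indices. In each model take $F_i=\mathrm{Bernoulli}(x_i)$ and $Q=\epsilon I+(1-\epsilon)\mathbf 1\pi$. For small $\epsilon>0$, these matrices are invertible and satisfy Lemma 1(a).

By the finite difference formula, the moments $\sum\pi_ix_i^k$ of the two models agree for $k\le2J-2$ and differ for $k=2J-1$.

Each chain is redrawn from its invariant law with probability $1-\epsilon$ at each step. Given the redrawing times, the stretches between them are independent, and the law of a stretch of length $k$ depends only on the first $k$ moments. Hence $H_{2J-2}=0$. The probabilities of $2J-1$ consecutive ones differ by $\epsilon^{2J-2}$ times the difference of the moments of order $2J-1$.

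(b) Let $\theta'$ generate independent fair bits. Let $\theta$ have

$$
Q=\begin{pmatrix}1-\delta&\delta\\0.1&0.9\end{pmatrix}
$$

and emissions $\mathrm{Bernoulli}(0.5)$ and $\mathrm{Bernoulli}(0.9)$. For fixed $m$, the block probabilities differ by $O(\delta)$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathsf{KL}_m=O(\delta^2)$.

Take $\delta=4(1.62)^{-n}$ with $n$ large. The word of $n$ ones has probability at least $\delta(0.81)^n=4\cdot2^{-n}$ under $\theta$, and $2^{-n}$ under $\theta'$. So $H_n^2\ge2^{-n-1}$. Since $1.62^2>2$, the ratio $H_n^2/(n\delta^2)$ tends to infinity. ∎

### G. Remaining proofs for Section III

*Proof of Corollary 1.* Apply Theorem 3 with $D=3K^\ell$ and $x^2=1+\log(1/\alpha)/D$. The inequality $\rho(\hat\theta,\theta)<\rho_E$ implies $d(\hat\theta,\theta)\le E$, which gives the upper bound.

For the lower bound, apply Theorem 4 to pairs approaching the infimum $\rho_{2E}$. This gives $\alpha\ge\frac14\exp(-Cn\rho_{2E}^2)$ for any admissible $n$. It remains to note that $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$. ∎

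*Proof of Theorem 2.* We may assume that $k\ge2$ and that $m$ exceeds a large constant. Put $\eta=1/m$. By Lemma 3, choose $1\le g\le C\log m\le m/2$ such that $r=r_g$ satisfies

$$
\max(\lambda^g,\ |r-1|,\ |1/r-1|)\le\eta
$$

throughout $\mathcal H$. We first construct kernels that use a fixed guess $\theta'$ for $\theta$, with $\rho=\rho(\theta,\theta')$. We then estimate the guess from the data.

*a) Filling a gap.* Let $\beta(\cdot\mid u,w)$ be the conditional law of the $g$ observations between words $u$ and $w$. Its density is $s(u,v,w)/r(u,w)$, where

$$
s(u,v,w)=p(v)R(u,v)R(uv,w),\qquad\int s(u,v,w)\,dv=r(u,w).
$$

Since $r,r'\in[\frac12,\frac32]$, both $(r-r')^2$ and $H^2(\beta,\beta')$ are at most $C\int(\sqrt s-\sqrt{s'})^2dv$.

Let $U,W$ be independent stretches of any lengths, distributed according to $\theta$. Use (20) for the factor $p(v)$, and (10) and (11) for the two factors $R$. This gives

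$$
\mathbb E\Big[(r-r')^2(U,W)+H^2\big(\beta(\cdot\mid U,W),\beta'(\cdot\mid U,W)\big)\Big]\le Cg\rho^2. \tag{28}
$$

*b) Adding or removing weak dependence.* Let $\mu,\mu'$, $\nu=a\mu$ and $\nu'=a'\mu'$ be probability measures, with $|a-1|,|a'-1|\le\eta$. Given $W\sim\mu$, keep it with probability $a'(W)/(1+\eta)$, and otherwise replace it by a fresh draw from $\nu'$. This *correction* uses only primed quantities. Its output has law

$$
\tilde\nu=\frac{a'\mu+(\eta-\delta)\nu'}{1+\eta},\qquad\delta=\int(a'-1)\,d(\mu-\mu'),
$$

where $\delta^2\le8\eta^2H^2(\mu,\mu')$. Compare this term by term with $\nu=(a\mu+\eta\nu)/(1+\eta)$, using

$$
(\sqrt{x+y}-\sqrt{x'+y'})^2\le(\sqrt x-\sqrt{x'})^2+(\sqrt y-\sqrt{y'})^2
$$

and $(\sqrt{\eta-\delta}-\sqrt\eta)^2\le\delta^2/\eta$. We obtain

$$
H^2(\tilde\nu,\nu)\le C\Big(\int(a-a')^2d\mu+\eta H^2(\mu,\mu')+\eta H^2(\nu,\nu')\Big).
$$

We apply the correction, for a given word $u$, to pass in either direction between $P^{(m)}$ and $r(u,\cdot)P^{(m)}$. By (20), $\eta H_m^2\le C\rho^2$. So in both directions,

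$$
H^2(\tilde\nu,\nu)\le C\rho^2+C\int(r-r')^2(u,w)\,P^{(m)}(dw). \tag{29}
$$

By (28), the right side has mean at most $Cg\rho^2$ when $u$ is a stretch drawn under $\theta$.

*c) From blocks to a trajectory.* Start with the empty word. Suppose $u$ has been built. Correct the next independent block towards $r(u,\cdot)P^{(m)}$, and call the result $W$. Draw $V$ from $\beta'(\cdot\mid u,W)$, and append $VW$ to $u$.

A true trajectory is generated in the same order, with $W\sim r(u,\cdot)P^{(m)}$ and $V\sim\beta(\cdot\mid u,W)$. Apply Lemma 4 with expectations under the true law, and use (28), (29) and $r\le3/2$. After $k$ steps, the squared Hellinger error is at most $Ckg\rho^2$. We keep the first $km$ observations.

*d) From a trajectory to blocks.* Extend the $km$ observations by $kg$ more, drawn from their conditional law under $\theta'$. By (21), the squared Hellinger error is at most $Ckg\rho^2$. By the triangle inequality, it now suffices to treat a true trajectory $V_1W_1\cdots V_kW_k$, with $|V_j|=g$ and $|W_j|=m$.

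Given $U_j=V_1W_1\cdots V_{j-1}W_{j-1}$, the block $W_j$ has law $r(U_j,\cdot)P^{(m)}$. Correct it towards $P^{(m)}$, and output the result $Z_j$.

The bound (29) holds conditionally on $U_j$ and on the earlier randomisations, which together determine $Z_1,\dots,Z_{j-1}$. By convexity of $H^2$, the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ has mean squared Hellinger distance at most $Cg\rho^2$ from $P^{(m)}$. Apply Lemma 4, now with expectations under the law of the output. The squared error is again at most $Ckg\rho^2$.

*e) Estimating the guess.* Write $k=k_1+k_2$ with $k_1,k_2\ge k/3$, and put $n_i=k_im$. Following the splitting device of [19], consider

$$
\mathcal B_{m,k}=\mathcal B_{m,k_1}\otimes\mathcal B_{m,k_2},\qquad\mathcal B_{m,k_1}\otimes\mathcal T_{n_2},\qquad\mathcal T_{n_1}\otimes\mathcal T_{n_2}.
$$

Consecutive experiments in this list share one factor. Compute the estimator of Section VIII-E from that factor, and use it as $\theta'$ in step (c) or (d) on the other. The estimator takes finitely many values, so this defines a Markov kernel. By independence and (27), each total variation error is at most

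$$
C\sqrt{kgD/n}=C\sqrt{Dg/m}.
$$

*f) Joining the two halves.* It remains to compare $\mathcal T_{n_1}\otimes\mathcal T_{n_2}$ with $\mathcal T_n$. In either experiment write the data as $U_1U_2VW$, with $|U_1U_2|=n_1$ and $|U_2|=|V|=g$. The two laws of $(U_1U_2,W)$ differ by at most $\eta$ in total variation.

Given the rest, $V$ has law $\beta(\cdot\mid\emptyset,W)$ in the product experiment and $\beta(\cdot\mid U_1U_2,W)$ in $\mathcal T_n$. By (2), the latter is within $C\lambda^g\le C\eta$ of $\beta(\cdot\mid U_2,W)$ in total variation.

Compute $\theta'=\hat\theta$ from $U_1$, which has length at least $n/6$. Redraw $V$ from $\beta'(\cdot\mid\emptyset,W)$ or from $\beta'(\cdot\mid U_2,W)$, according to the target experiment. In both experiments, the law of $(U_1,U_2,W)$ is at most $C$ times the product of its marginals. So (27) and (28) bound the error in either direction by $C\eta+C\sqrt{Dg/n}$.

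Adding the errors in (e) and (f), and recalling that $g\le C\log m$, completes the proof. ∎
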